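# Support Recovery in the Phase Retrieval Model: A Short Proof of the Information-Theoretic Limits

Claude

*Autonomous unpublished manuscript*

**Abstract.** Truong and Scarlett bounded, with explicit constants, the number of noisy phaseless Gaussian measurements needed to recover most of the support of a $k$-sparse vector in $\mathbb C^p$. We give a short proof of their achievability and strong converse theorems, treating discrete and Gaussian non-zero entries together. Each direction compares the volume of a set of observations with the density on that set. The only exponential tail bound required follows from the Cauchy–Schwarz and Chernoff inequalities. The argument also improves the constants and removes the extra assumptions in the achievability results, which now hold whenever $k\to\infty$ and $k=o(p)$.

## I. Introduction

In phase retrieval, a vector $\beta\in\mathbb C^p$ is observed through measurements $Y=|\langle X,\beta\rangle|^2+Z$, with $X$ known and $Z$ a real noise term. We consider how many such measurements are needed to locate most of the non-zero entries of a sparse $\beta$.

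### A. Sparse Phase Retrieval

For real $k$-sparse signals and sub-Gaussian measurements, Eldar and Mendelson [2] proved stability with $O(k\log\frac pk)$ measurements. Iwen *et al.* [3] reached this order for complex signals, using a two-stage design and an efficient algorithm. Our concern is the constant multiplying $k\log\frac pk$ for Gaussian measurements, with no restriction on computation.

### B. Support Recovery

In the linear model, Akçakaya and Tarokh [4] analyzed a typicality decoder, and Jin, Kim and Rao [5] combined a residual test with quantization of the unknown non-zero values. Reeves and Gastpar [6] proved converse bounds for approximate recovery. General observation models were treated by Scarlett and Cevher [7] and by Aksoylar *et al.* [8].

The theorems considered here are due to Truong and Scarlett [1], whose proof is the only earlier one we know of. It starts from the information-density bounds of [7]. To apply them, it extends the log-concave concentration theory of Fradelizi *et al.* [9] to conditional densities, and it separately estimates the posterior density of Gaussian non-zero entries. The unknown values contribute a term of order up to $k\log n$, which forces additional assumptions in the achievability part.

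### C. Contributions

We prove both main theorems of [1] without using any result of [1], [7] or [9]. There are three simplifications.

- **Unknown values.** Our decoder searches a net of size $e^{o(n)}$ for a vector whose residual looks like noise. It does not use the prior density, so no posterior estimate is needed. This also extends achievability to all $k=o(p)$, a problem left open in [1, Sec. VI].
- **Concentration.** We need an exponential bound on only one tail of one log-density, and a bounded density and a second moment suffice for it. Lemma 6 below takes the place of [1, Apps. C–E].
- **Converse.** Once the largest entries are revealed, the observations lie in a known ball with high probability. Its volume gives the strong converse directly.

The decoder follows the idea of [4], [5], with a Lipschitz envelope added to handle general log-concave noise. Grouping errors by the missed part of the support and revealing the largest entries are familiar devices from [1], [6], [7]. The volume comparison in the converse is Shannon's sphere-packing argument [10].

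### D. Notation

Bold symbols collect $n$ measurements. For an index set $D$, we write $\beta_D$ and $\mathbf X_D$ for the corresponding entries and columns. The vector $|\mathbf Xb|^2\in\mathbb R^n$ has entries $|\langle X^{(i)},b\rangle|^2$, where $X^{(i)}$ is the $i$-th row of $\mathbf X$. We write $\|\cdot\|$ for the Euclidean norm, $\operatorname{vol}$ for Lebesgue measure, $h(\cdot)$ for differential entropy, and $[x]^+=\max\{x,0\}$. Logarithms are natural.

### E. Structure of the Paper

Section II states the two theorems and a general bound implying both. Section III proves three short lemmas, and Section IV proves the general bound. Section V specializes it to the two signal models, and Section VI concludes.

## II. Problem Setup and Main Results

### A. Model and Assumptions

The support $S$ is a uniformly random $k$-subset of $\{1,\dots,p\}$. The signal $\beta$ vanishes outside $S$, and $\beta_S$ has a permutation-invariant law that does not depend on $S$. We observe $\mathbf X$ and

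$$\mathbf Y=|\mathbf X\beta|^2+\mathbf Z.$$

Here $\mathbf X\in\mathbb C^{n\times p}$ has i.i.d. $\mathcal{CN}(0,1)$ entries, $\mathbf Z$ has i.i.d. entries with a fixed log-concave density $f_Z$, and $(S,\beta)$, $\mathbf X$, $\mathbf Z$ are independent.

Fix $\alpha^*\in(0,1)$ and let $d=\lfloor\alpha^*k\rfloor$. Call a set $s$ *correct* if $|S\setminus s|<d$ and $|s\setminus S|<d$. A decoder knows the model and outputs a set $\hat S(\mathbf X,\mathbf Y)$ of any size. Its error probability $\mathsf P_{\rm e}(\alpha^*)$ is the probability that $\hat S$ is not correct.

Throughout, $p\to\infty$ with $k\to\infty$ and $k=o(p)$. We abbreviate

$$L=k\log\frac pk,\qquad h=h(Z),\qquad \sigma^2=\operatorname{Var}Z,\qquad N=\frac{e^{2h}}{2\pi e}.$$

### B. Overview of Main Results

The thresholds of [1] are expressed through the functions

$$I_1(v)=\frac12\log\big(1+4e^{-2h}v^2\big),$$

$$I_2(v,w)=\frac12\log\Big(1+\frac{v^2}{N}\Big)+\frac12\log\Big(1+\frac{vw}{v^2+N}\Big)+\frac12\log\frac{\pi e}{2}.$$

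**Discrete setting.** Here the non-zero values are known up to their order.

**Theorem 1.** *Let $\beta_S$ be a uniformly random permutation of a deterministic $b\in\mathbb C^k$ with $\|b\|=\Theta(1)$ and $\min_i|b_i|=\Theta(\max_i|b_i|)$. Let $v_\alpha$ be the sum of the $\lfloor\alpha k\rfloor$ smallest values $|b_i|^2$, and let $w_\alpha=v_1-v_\alpha$. For every fixed $\eta\in(0,1)$:*

*(a) Some decoder has $\mathsf P_{\rm e}(\alpha^*)\to0$ if*

$$n\ge(1+\eta)\sup_{\alpha\in[\alpha^*,1]}\frac{\alpha L}{I_1(v_\alpha)}.$$

*(b) Every decoder has $\mathsf P_{\rm e}(\alpha^*)\to1$ if*

$$n\le(1-\eta)\sup_{\alpha\in[\alpha^*,1]}\frac{(\alpha-\alpha^*)L}{I_2(v_\alpha,w_\alpha)}.$$

This contains [1, Thm. 1], where part (a) also requires that $b$ have boundedly many distinct entries or that $\log k=o(\log p)$.

**Gaussian setting.** Let $F(u)=1-e^{-u}$, $u\ge0$, be the distribution function of $|\mathcal{CN}(0,1)|^2$, and set

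$$g(\alpha)=\int_0^\infty[\alpha-F(u)]^+du=\alpha+(1-\alpha)\log(1-\alpha).$$

This function is continuous and strictly increasing on $[0,1]$, with $g(0)=0$ and $g(1)=1$.

**Theorem 2.** *Let $\beta_S$ have i.i.d. $\mathcal{CN}(0,c_\beta/k)$ entries for a constant $c_\beta>0$. Then (a) and (b) hold with $v_\alpha=c_\beta g(\alpha)$ and $w_\alpha=c_\beta(1-g(\alpha))$.*

This contains [1, Thm. 2], which assumes Gaussian noise (so that $N=\sigma^2$) and, in part (a), $\log k=o(\log p)$.

**General setting.** Both theorems are deduced in Section V from a single statement. Let $V(\alpha)$ be the sum of the $\lfloor\alpha k\rfloor$ smallest values $|\beta_j|^2$ with $j\in S$, and define

$$J_1(v)=\frac12\log\big(1+e^{2-2h}v^2\big),\qquad J_2(v,w)=\frac12\log\frac{\sigma^2+v^2+2vw}{N}.$$

**Theorem 3.** *Suppose that deterministic numbers $v_\alpha$, $\alpha\in[\alpha^*,1]$, possibly depending on $p$, satisfy $v_-\le v_\alpha\le v_1\le v_+$ for constants $0<v_-\le v_+<\infty$, and that*

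$$\sup_{\alpha\in[\alpha^*,1]}|V(\alpha)-v_\alpha|\to0\quad\text{in probability.}\tag{1}$$

*Then (a) and (b) hold with $w_\alpha=v_1-v_\alpha$ and with $J_1,J_2$ in place of $I_1,I_2$.*

*Proof:* See Section IV. ∎

## III. Auxiliary Results

### A. Log-Concavity Properties

A log-concave density on $\mathbb R$ is continuous almost everywhere and has exponential tails [11]: there are $M,a>0$ with $f_Z(z)\le Me^{-a|z|}$. In particular, $Z$ has all moments and $\log f_Z(Z)$ is integrable. The law of large numbers then gives

$$-\frac1n\sum_{i=1}^n\log f_Z(Z_i)\to h\quad\text{in probability.}\tag{2}$$

The function $\log f_Z$ need not be stable under small perturbations of its argument, as uniform noise shows. We therefore use its classical Lipschitz (Pasch–Hausdorff) envelope.

**Lemma 4.** *For every $\epsilon>0$ there is a Lipschitz function $\psi:\mathbb R\to\mathbb R$ with $e^{-\psi}\ge f_Z$ and $\int e^{-\psi}\le e^\epsilon$.*

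*Proof:* For $\lambda\ge a$, let $q_\lambda(z)=\sup_u f_Z(u)e^{-\lambda|z-u|}>0$. By the triangle inequality, $\log q_\lambda$ is $\lambda$-Lipschitz and $f_Z(z)\le q_\lambda(z)\le Me^{-a|z|}$. As $\lambda\to\infty$, we have $q_\lambda\to f_Z$ at each continuity point of $f_Z$. Hence $\int q_\lambda\to1$ by dominated convergence. Take $\psi=-\log q_\lambda$ with $\lambda$ large. ∎

### B. Mutual Information Bounds

We use the entropy power inequality [12, Ch. 17]: independent real variables $U,Z$ with bounded densities and finite variances satisfy $e^{2h(U+Z)}\ge e^{2h(U)}+e^{2h(Z)}$. The change of variables in the next proof is standard for non-coherent channels; see, e.g., [13].

**Lemma 5.** *If $G\sim\mathcal{CN}(\mu,v)$ is independent of $Z$ and $v>0$, then $h(|G|^2+Z)\ge h+J_1(v)$.*

*Proof:* The map $G\mapsto(|G|^2,\frac12\arg G)$ preserves area, and its second coordinate lies in an interval of length $\pi$. Thus $|G|^2$ has density at most $1/v$, and

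$$\log(\pi ev)=h(G)\le h(|G|^2)+\log\pi.$$

So $h(|G|^2)\ge\log(ev)$, and the entropy power inequality gives the claim. ∎

To compare our constants with those of [1], we use

$$N\le\sigma^2\le\frac{\pi e}{2}N.\tag{3}$$

The left inequality is the maximum entropy property of the Gaussian. The right one is due to Marsiglietti and Kostina [14, Thm. 3], and its short proof is included in the Appendix. Combining the logarithms in $I_2$ gives

$$e^{2I_2(v,w)}=\frac{\pi e}{2}\cdot\frac{N+v^2+vw}{N}.$$

Since $4\le e^2\le2\pi e$ and $2\le\pi e/2$, it follows from (3) that for all $v,w\ge0$,

$$I_1(v)\le J_1(v)\le J_2(v,w)\le I_2(v,w).\tag{4}$$

### C. Concentration Bound

The next lemma says that $\mathbf Y$ is unlikely to fall in a small set chosen without seeing the columns $\mathbf X_D$. Its Cauchy–Schwarz step is a simple moment inequality of Carlson type; see [15] for more general ones.

**Lemma 6.** *For all $R,\epsilon>0$ there is $c=c(f_Z,R,\epsilon)>0$ with the following property. Fix $\beta$ with $\|\beta\|\le R$, and an index set $D$ with $v=\|\beta_D\|^2>0$. If $A\subseteq\mathbb R^n$ is determined measurably by $\mathbf X_{D^c}$ and always satisfies $\operatorname{vol}(A)\le e^{n(h+J_1(v)-2\epsilon)}$, then*

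$$\mathbb P[\mathbf Y\in A]\le2e^{-cn}.$$

*Proof:* For one measurement, let $f(y|x)$ be the density of $Y$ given $X_{D^c}=x$, and put $\xi=\log f(Y|X_{D^c})$. This density is a mixture of translates of $f_Z$, so $e^\xi\le M$. In the other direction, Cauchy–Schwarz with the weight $1+y^2$ gives

$$\mathbb Ee^{-\xi/2}=\mathbb E\int\sqrt{f(y|X_{D^c})}\,dy\le\sqrt{\pi(1+\mathbb EY^2)}.$$

Since $\mathbb EY^2\le4R^4+2\mathbb EZ^2$, we obtain $\mathbb Ee^{|\xi|/2}\le K$ for some $K=K(f_Z,R)$.

Let $H=h+J_1(v)$. Given $X_{D^c}$, the variable $\langle X,\beta\rangle$ is complex Gaussian with variance $v$, so Lemma 5 gives $\mathbb E\xi\le-H$. For $0<t\le\frac14$, Taylor's theorem and the bound $\xi^2\le32e^{|\xi|/4}$ yield

$$\mathbb Ee^{t\xi}\le1-tH+\tfrac12t^2\,\mathbb E\big[\xi^2e^{|\xi|/4}\big]\le e^{-tH+16Kt^2}.$$

Take $t=\min\{\frac14,\frac{\epsilon}{32K}\}$. By independence and Markov's inequality,

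$$\mathbb P\Big[\prod_{i=1}^nf\big(Y_i\,\big|\,X^{(i)}_{D^c}\big)>e^{-n(H-\epsilon)}\Big]\le e^{-nt\epsilon/2}.$$

The part of $A$ where this product density is at most $e^{-n(H-\epsilon)}$ has conditional probability at most $\operatorname{vol}(A)e^{-n(H-\epsilon)}\le e^{-n\epsilon}$. The lemma follows with $c=t\epsilon/2$. ∎

## IV. Proof of Theorem 3 (General $\beta_S$)

Choose $\delta_p\to0$ so slowly that the supremum in (1) is at most $\delta_p$ with probability tending to one. Call the non-zero values *typical* when this happens. It suffices to treat typical values, and all estimates below are uniform over them. For large $p$, they satisfy $\|\beta\|\le R:=\sqrt{v_++1}$.

By (4), both $J_1(v_\alpha)$ and $J_2(v_\alpha,w_\alpha)$ lie between $J_0:=J_1(v_-)>0$ and a constant. Both thresholds are therefore $\Theta(L)$. A decoder can discard measurements, so in each part we may assume that $n$ equals the stated bound, rounded up in (a) and down in (b). Thus

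$$n=\Theta(L),\qquad k=o(n).$$

### A. Achievability

Set $\epsilon=\frac{\eta J_0}{6(1+\eta)}$. The assumption on $n$ implies

$$\alpha L\le n\big(J_1(v_\alpha)-6\epsilon\big)\quad\text{for all }\alpha\in[\alpha^*,1].\tag{5}$$

*Step 1: Define the decoder.* Take $\psi$ from Lemma 4, with Lipschitz constant $\lambda$, and let

$$T=\Big\{\mathbf z\in\mathbb R^n:\sum_i\psi(z_i)\le n(h+2\epsilon)\Big\}.$$

Integrating $\prod_ie^{-\psi(z_i)}$ over $T$ shows that $\operatorname{vol}(T)\le e^{n(h+3\epsilon)}$.

For each $k$-set $s$, let $\mathcal B_s$ be a maximal $(k/n)$-separated subset of the ball $\{b\in\mathbb C^p:b_{s^c}=0,\ \|b\|\le R\}$. Every point of the ball is within $k/n$ of $\mathcal B_s$. Comparing volumes in $\mathbb R^{2k}$ gives $|\mathcal B_s|\le(1+2Rn/k)^{2k}=e^{o(n)}$. Hence the set

$$A_s=\bigcup_{b\in\mathcal B_s}\big(|\mathbf Xb|^2+T\big)$$

depends only on $\mathbf X_s$ and satisfies

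$$\operatorname{vol}(A_s)\le e^{n(h+3\epsilon)+o(n)}.\tag{6}$$

Say that $s$ is *accepted* if $\mathbf Y\in A_s$. The decoder outputs the first accepted $k$-set in a fixed order, or an arbitrary set if there is none. For the analysis, condition on $S$ and a typical $\beta$.

*Step 2: Show that the true support is accepted.* Choose $b\in\mathcal B_S$ with $\|\beta-b\|\le k/n$, and let $\boldsymbol\Delta=|\mathbf X\beta|^2-|\mathbf Xb|^2$. By Cauchy–Schwarz,

$$\mathbb E|\Delta_i|\le\mathbb E\big[|\langle X,\beta-b\rangle|\,|\langle X,\beta+b\rangle|\big]\le\frac{2Rk}{n}.$$

The residual $\mathbf Y-|\mathbf Xb|^2=\mathbf Z+\boldsymbol\Delta$ satisfies

$$\frac1n\sum_i\psi(Z_i+\Delta_i)\le-\frac1n\sum_i\log f_Z(Z_i)+\frac\lambda n\sum_i|\Delta_i|.$$

The right side tends to $h$ in probability, by (2) and Markov's inequality. So $\mathbf Y\in A_S$ with probability tending to one.

*Step 3: Exclude the incorrect supports.* Fix $D\subseteq S$ of size $\ell\ge d$, and let $A^D$ be the union of $A_s$ over all $k$-sets $s$ with $S\setminus s=D$. These sets $s$ avoid $D$, so $A^D$ is determined by $\mathbf X_{D^c}$.

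Put $\alpha=\max\{\alpha^*,\ell/k\}$, so that $\lfloor\alpha k\rfloor=\ell$. The number of sets in the union is

$$\binom{p-k}{\ell}\le\Big(\frac pk\Big)^\ell\frac{k^\ell}{\ell!}\le e^{\alpha L+k}.$$

Also $\|\beta_D\|^2\ge V(\alpha)\ge v_\alpha-\delta_p$, and $J_1$ is increasing and uniformly continuous on $[0,\infty)$. Thus (5) and (6) give, for large $p$ and all such $D$,

$$\frac1n\log\operatorname{vol}(A^D)\le h+J_1(v_\alpha)-3\epsilon+o(1)\le h+J_1(\|\beta_D\|^2)-2\epsilon.$$

Apply Lemma 6 and sum over the at most $2^k$ choices of $D$. The probability that some incorrect $k$-set is accepted is at most $2^{k+1}e^{-cn}$, which tends to zero. With Step 2, this proves (a). ∎

### B. Converse

Choose $\alpha$, possibly depending on $p$, that attains at least a fraction $1-\eta^2$ of the supremum in (b). Writing $J=J_2(v_\alpha,w_\alpha)$, we have

$$(\alpha-\alpha^*)L\ge(1+\eta)nJ.\tag{7}$$

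Set $\ell=\lfloor\alpha k\rfloor$ and $\epsilon=\eta J_0/3$. We may take the decoder to be deterministic, by conditioning on any randomness it uses.

*Step 1: Reveal the largest entries.* By permutation invariance, we can generate $(S,\beta)$ by drawing the $k$ values, sorting them by increasing magnitude, and placing them at an independent, uniformly random sequence of distinct positions. Let $D$ consist of the first $\ell$ positions, and let $Q=S\setminus D$.

From now on, condition on the sorted values, assumed typical, and on the last $k-\ell$ positions. This fixes $Q$ and $\beta_Q$, as well as

$$v=\|\beta_D\|^2=v_\alpha+o(1),\qquad w=\|\beta_Q\|^2=w_\alpha+o(1).$$

The set $D$ is uniform among the $\ell$-subsets of $Q^c$, and $(S,\beta)$ is still independent of $(\mathbf X,\mathbf Z)$.

*Step 2: Bound the success probability of a fixed guess.* A correct set $s$ has at most $2k$ elements, and at least $r=\ell-d\ge0$ of them lie in $D$. Any given $r$-set is contained in $D$ with probability at most $\big(\frac{\ell}{p-k+\ell}\big)^r\le(k/p)^r$. Since $r\ge(\alpha-\alpha^*)k-1$, a union bound over the $r$-subsets of $s$ and (7) give

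$$\rho:=\max_s\mathbb P[s\text{ is correct}]\le4^k(k/p)^r\le e^{-(1+\eta)nJ+o(n)}.\tag{8}$$

*Step 3: Confine the observations to a ball.* For one measurement, $G_Q=\langle X_Q,\beta_Q\rangle$ and $G_D=\langle X_D,\beta_D\rangle$ are, given $\beta$, independent with laws $\mathcal{CN}(0,w)$ and $\mathcal{CN}(0,v)$. Put $m=|G_Q|^2+v+\mathbb EZ$. Then

$$Y-m=(Z-\mathbb EZ)+(|G_D|^2-v)+2\operatorname{Re}\big(\overline{G_Q}\,G_D\big).$$

The three terms are centered and uncorrelated, with variances $\sigma^2$, $v^2$ and $2vw$, and with bounded fourth moments. Thus $\mathbb E(Y-m)^2=\tau^2+o(1)$, where $\tau^2=\sigma^2+v_\alpha^2+2v_\alpha w_\alpha\ge\sigma^2$.

Let $B$ be the ball of radius $e^\epsilon\tau\sqrt n$ centered at $(m_1,\dots,m_n)$. Under our conditioning, $B$ depends only on $\mathbf X$. Chebyshev's inequality, applied to $\sum_i(Y_i-m_i)^2$ given $\beta$, shows that $\mathbb P[\mathbf Y\in B]\to1$. A ball of radius $u\sqrt n$ in $\mathbb R^n$ has volume at most $(2\pi eu^2)^{n/2}$, and $2\pi e\tau^2=e^{2(h+J)}$. Therefore

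$$\operatorname{vol}(B)\le e^{n(h+J+\epsilon)}.\tag{9}$$

*Step 4: Combine the bounds.* Given $(S,\beta,\mathbf X)$, the density of $\mathbf Y$ at its realized value is $\prod_if_Z(Z_i)$. By (2), this is at most $e^{-n(h-\epsilon)}$ with probability tending to one. Integrating over the points of $B$ where the density obeys this bound, we get

$$\begin{aligned}
\mathbb P[\hat S\text{ is correct}]&\le o(1)+e^{-n(h-\epsilon)}\,\mathbb E\int_B\mathbb P\big[\hat S(\mathbf X,\mathbf y)\text{ is correct}\,\big|\,\mathbf X\big]\,d\mathbf y\\
&\le o(1)+e^{n(J+2\epsilon)}\rho\\
&\le o(1)+e^{-n\epsilon+o(n)}.
\end{aligned}$$

The second line uses (9) and the independence of $S$ and $\mathbf X$: for fixed $\mathbf X$ and $\mathbf y$, the output is a fixed guess. The third line uses (8) and $\eta J\ge3\epsilon$. Averaging over the conditioning in Step 1 proves (b). ∎

**Remark 7.** The variance formula in Appendix B of the arXiv version of [1] omits the factor $2$ in the cross term $2vw$. Inequality (4) shows that the converse stated there is nevertheless valid.

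## V. Proofs of Theorem 1 (Discrete $\beta_S$) and Theorem 2 (Gaussian $\beta_S$)

By (4), each condition on $n$ in Theorems 1 and 2 implies the corresponding condition in Theorem 3. It remains to check the assumptions on $v_\alpha$.

### A. Proof of Theorem 1

Here $V(\alpha)=v_\alpha$, so (1) holds. Moreover, $v_\alpha\le v_1=\|b\|^2=O(1)$, and

$$v_\alpha\ge d\min_i|b_i|^2\ge\frac dk\cdot\frac{\min_i|b_i|^2}{\max_i|b_i|^2}\,\|b\|^2=\Omega(1).$$

Hence Theorem 3 applies. ∎

### B. Proof of Theorem 2

Take $v_-=c_\beta g(\alpha^*)$ and $v_+=c_\beta$. The numbers $k|\beta_j|^2/c_\beta$, $j\in S$, are i.i.d. with distribution function $F$. Let $F_k$ be their empirical distribution function. Among the $\ell=\lfloor\alpha k\rfloor$ smallest of them, exactly $[\ell-kF_k(u)]^+$ exceed $u$. Integrating over $u$ gives

$$V(\alpha)=c_\beta\int_0^\infty[\ell/k-F_k(u)]^+du.$$

Since $\operatorname{Var}F_k(u)\le e^{-u}/k$, it follows that

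$$\mathbb E\sup_\alpha\Big|V(\alpha)-c_\beta\, g\Big(\frac{\lfloor\alpha k\rfloor}{k}\Big)\Big|\le c_\beta\int_0^\infty\mathbb E|F_k(u)-F(u)|\,du\le\frac{2c_\beta}{\sqrt k}.$$

Uniform continuity of $g$ now gives (1), and Theorem 3 applies. ∎

## VI. Conclusion

The bounds of Truong and Scarlett follow from two volume comparisons, and they hold throughout the regime $k\to\infty$, $k=o(p)$. One argument covers both signal models because $k=o(n)$: the net of possible values and the collection of subsets of the support both have size $e^{o(n)}$. The argument does not close the remaining constant gap between the two thresholds, and it does not address exact recovery or efficient decoding.

## Appendix: Proof of the Upper Bound in (3) (Variance and Entropy)

We prove this inequality of [14] by the usual symmetrization and comparison with a Laplace density. Let $Z'$ be an independent copy of $Z$. The density $\phi$ of $Z-Z'$ is even, and it is log-concave because convolution preserves log-concavity [11]. By Jensen's inequality,

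$$\kappa:=\phi(0)=\mathbb Ef_Z(Z)\ge e^{-h}.$$

Let $\phi_0(x)=\kappa e^{-2\kappa|x|}$, a density with variance $1/(2\kappa^2)$. On $[0,\infty)$, the function $\log(\phi/\phi_0)$ is concave and vanishes at zero. So either the two densities agree almost everywhere, or there is a finite $x_0\ge0$ with $\phi\ge\phi_0$ for $|x|<x_0$ and $\phi\le\phi_0$ for $|x|>x_0$. In the latter case, $\int(x^2-x_0^2)(\phi-\phi_0)\,dx\le0$. In both cases,

$$2\sigma^2=\int x^2\phi(x)\,dx\le\frac1{2\kappa^2}\le\frac{e^{2h}}2=\pi eN.\qquad∎$$
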